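# Paying for a loose mixing bound: bounded-degree Glauber dynamics simulates circuit-defined Gibbs samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigorous MCMC mean estimator receives an upper bound $\mathcal T$ on the relaxation time of its chain, and this bound is often loose. The DynaMITE algorithm of Cousins, Haddadan and Upfal confines its effect to a warm start and an additive cost $\tilde O(\mathcal T/\varepsilon)$. We prove that, under the randomized Strong Exponential Time Hypothesis, neither exponent in this term can be lowered. This holds for algorithms that read the whole model, and for Glauber dynamics on $N$-vertex graphs of bounded degree whose true relaxation time is $N\,\mathrm{polylog}\,N$.

The result covers the hard-core model at every rational fugacity above the uniqueness threshold, and $k$-colorings for every $k\ge4$ with a large enough constant degree bound. Linear dependence on $\mathcal T$ is necessary already for an observable of one or two vertices at constant accuracy. The bound in $1/\varepsilon$ uses observables given by small circuits.

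The main tool is an unconditional simulation theorem. Given a circuit of size $s$ computing $H:\{0,1\}^n\to[0,s]$, we build an instance of either model whose stationary law approximately encodes $\mu_H\propto2^H$. Its relaxation time equals that of the Gibbs sampler for $\mu_H$ up to a polynomial factor, in both directions.

## 1 Introduction

Let $\pi$ be a distribution on a finite set, and let $f$ take values in $[0,1]$. MCMC mean estimation approximates $\mathbb E_\pi f$ within $\varepsilon$ by running a chain with stationary law $\pi$. To stop with a guarantee, the estimator is given an upper bound $\mathcal T$ on the relaxation time $\tau_{\rm rel}$. The best provable bound may be far larger than the truth.

Cousins, Haddadan and Upfal [CHU20] asked how far an adaptive algorithm can reduce its dependence on such a bound. After a warm start of about $\mathcal T\ln(1/\pi_{\min})$ steps, their algorithm DynaMITE uses

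$$\tilde O\Big(\frac{\mathcal T}{\varepsilon}+\frac{\tau_{\rm rel}\,\mathrm{trv}}{\varepsilon^2}\Big)\tag{1}$$

steps, where $\mathrm{trv}\le\mathrm{Var}_\pi f$ is the inter-trace variance. The second term involves only true parameters. The first is the price of the loose bound.

For an estimator that only watches the trace, this price is easy to explain. A hidden set of mass about $\varepsilon$, which takes $\mathcal T$ steps to leave, is entered only once in $\mathcal T/\varepsilon$ steps. But the application in [CHU20] is to graph colorings, where the algorithm sees the graph. Every interaction is local and of bounded strength, so it is unclear how such a set could be hidden. This leads to the following question.

*For Glauber dynamics on a given bounded-degree graph, can an algorithm that reads the graph pay less than linearly for a loose bound?*

Under a standard hypothesis, the answer is no. The reason is that these chains can simulate the Gibbs sampler of any efficiently computable, polynomially bounded log-weight.

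### 1.1 Preliminaries

For a distribution $\mu$ on a finite product space, the *Gibbs sampler*, or *Glauber dynamics*, resamples a uniformly chosen coordinate given the others. We write $\tau_{\rm rel}(\mu)$ for its inverse spectral gap. On the Boolean cube and in the two models below, the lazy single-site Metropolis chain has the same relaxation time up to a constant factor.

Fix one of the following models. All constants may depend on it.

- **Hard-core model.** Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. A graph $G$ is *admissible* if its maximum degree is at most $\Delta$. The law $\pi_G$ gives an independent set $\sigma$ weight $\lambda^{|\sigma|}$. The *elementary observables* are $\mathbf 1[v\in\sigma]$.
- **Colorings.** Fix $k\ge4$. A graph is *admissible* if its maximum degree is at most a constant $\Delta_k$, fixed by our construction, and no two vertices of degree at least 3 are adjacent. The law $\pi_G$ is uniform on proper $k$-colorings. The *elementary observables* are $\mathbf 1[\sigma(u)\ne\sigma(v)]$. Their means are the ratios estimated in the counting algorithm of [Jer95, CHU20].

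Glauber dynamics is irreducible on admissible graphs (§A.2). We write $\tau_{\rm rel}(G)$ for $\tau_{\rm rel}(\pi_G)$.

**Hypothesis 1.1.** For no $\xi>0$ does a bounded-error randomized algorithm decide satisfiability of circuits with $n$ inputs and $n^2$ gates in time $O(2^{(1-\xi)n})$.

By the sparsification lemma [IPZ01], the randomized Strong Exponential Time Hypothesis implies Hypothesis 1.1.

### 1.2 Related Work

**Loose bounds and diagnostics.** The approach of DynaMITE was extended to partition functions in [HZCU21]. Lower bounds for estimating mixing parameters from a trace appear in [HKL+19, JE26]. They do not apply to algorithms that read the model.

The closest earlier work is by Bhatnagar, Bogdanov and Mossel [BBM11], who prove that convergence testing is hard when the transition rule is an arbitrary circuit. One of their reductions places heavy states at the satisfying assignments of a formula, and we borrow this idea in §4. Their chains are not Glauber dynamics of a fixed spin system.

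**The uniqueness threshold.** For $\lambda<\lambda_c$, hard-core Glauber dynamics mixes in $O(N\log N)$ steps [CLV21], and at $\lambda_c$ it mixes in polynomial time [CCYZ25]. Reading the graph can be useful in tractable regimes: it gives deterministic algorithms [Wei06] and subquadratic counting [CCLZ26].

Above $\lambda_c$, approximate counting is NP-hard [Sly10, SS14, GŠV16]. Ju, Liu and Yin [JLY26] study fine-grained complexity near the threshold. Hardness of counting does not by itself answer our question, which requires the estimator to be fast only when the chain is fast.

**Universal spin models.** De las Cuevas and Cubitt [DC16] showed that simple spin models with adjustable couplings reproduce the equilibrium behavior of all others. We keep the degree and the interaction fixed, and we also preserve the relaxation time.

### 1.3 Our Contributions

1. We show that gadgets of constant size, accurate only to a constant factor, can be assembled into Ising couplings of inverse-polynomial accuracy with polynomial slowdown (§2).
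2. We prove that both models simulate the Gibbs sampler of any circuit-defined, polynomially bounded log-weight. The relaxation time is preserved up to polynomial factors (Theorem 3.1).
3. Under Hypothesis 1.1, we prove that both exponents in the term $\mathcal T/\varepsilon$ of (1) are optimal (Theorem 4.1).
4. We prove that derandomizing mean estimation for the rapidly mixing instances of either model is equivalent to derandomizing promise-BPP (Corollary 4.2).

## 2 Cells and Wires

A *port* is a list of vertices with an involution $\iota$ of the list. Let $\Omega_0$ be its set of spin assignments. A *cell* with $d$ ports is a graph containing $d$ disjoint copies of this list, with no edges among port vertices.

The *tensor* $F(\omega_1,\dots,\omega_d)$ of a cell is the total weight of its configurations with the given port states. In the hard-core model, an occupied port vertex counts $\sqrt\lambda$. *Gluing* two ports, by identifying their vertices, then contracts the tensors. We rescale tensors freely, and $\|\cdot\|$ is the Euclidean norm.

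**Lemma 2.1 (Cells).** There is $c_0\in(0,1]$, and for each $d^*$ there is $C_0$, with the following property. For every $\zeta>0$ there are a port, positive unit vectors $a_+$ and $a_-=a_+\circ\iota$ in $\mathbb R^{\Omega_0}$, and a *probe* $b:\Omega_0\to[-1,1]$ such that:

1. The probe is an average of differences of two elementary observables. It satisfies $b\circ\iota=-b$ and $\|a_+\mathbf 1[b<c_0]\|\le\zeta$.
2. For $1\le d\le d^*$ there is a *balanced* cell, whose tensor is entrywise within a factor $C_0$ of $a_+^{\otimes d}+a_-^{\otimes d}$. The tensor is exactly invariant under applying $\iota$ to all ports.
3. For $1\le d\le d^*$ there is a *biased* cell, whose tensor is within a factor $C_0$ of $a_+^{\otimes d}+\zeta'a_-^{\otimes d}$ for some $0<\zeta'\le\zeta$.

The proof is in §A.2. It matters that $c_0$ and $C_0$ do not depend on $\zeta$.

**Definition 2.2 (Layers and wires).** For odd $t$, take a constant-degree multigraph on $t$ vertices in which every set $S$ with $|S|\le t/2$ has at least $|S|$ outgoing edges (§B). Place a cell at each vertex and glue ports along the edges, leaving $d$ free ports in each cell.

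The result is a *layer*. It is balanced if all its cells are balanced, and biased if all are biased. The $j$-th free ports of the cells form its $j$-th *bundle*, with state space $\Omega=\Omega_0^t$. A *wire* is a series of balanced two-bundle layers, glued end to end.

For $\omega\in\Omega$, let $\bar b(\omega)$ be the average of the probe over the $t$ ports, and let
$$\Omega^\pm=\{\omega:\pm\bar b(\omega)\ge c_0/2\}.$$

From now on $D\ge2$ is an absolute constant, whose value comes from §A.5. The next lemma fixes $\zeta$, and hence a finite set of cells. We choose $\Delta_k$ so that gluing these cells gives admissible graphs.

**Lemma 2.3 (Long wires are accurate).** Let $\zeta$ be small enough and then $t$ large enough. There are a positive vector $\phi=\phi\circ\iota$ on $\Omega$ and sets $\Gamma^\pm\subseteq\Omega^\pm$, with $\Gamma^-=\iota\Gamma^+$, such that:

(a) For a layer with $1\le d\le D$ bundles and tensor $F$, let $\nu\propto F(\omega_1,\dots,\omega_d)\prod_j\phi(\omega_j)$. Then $\nu$ gives mass at least $1-e^{-t}$ to $(\Gamma^+)^d\cup(\Gamma^-)^d$ if the layer is balanced, and to $(\Gamma^+)^d$ if it is biased.

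(b) Given $r\in[-1,1]$, one can build in time $e^{O(t)}$ a wire with tensor $\phi(\omega)\,u(\omega,\omega')\,\phi(\omega')$, where
$$|u-1|\le|r|+e^{-t}\ \text{ everywhere},\qquad |u-(1+ryy')|\le e^{-t}\ \text{ on }\Gamma^y\times\Gamma^{y'}.$$

The proof is in §A.3. A single layer may have error $C_0^t$, but only two eigenvectors of its transfer matrix survive in a long wire. Exact symmetry makes the two phases equally likely, and the length of the wire sets their correlation.

**Proposition 2.4 (Ising models).** Let $\mu(y)\propto\prod_{ij}(1+r_{ij}y_iy_j)$ be an Ising model on $n$ spins, some (but not all) of which may be pinned to $+1$. Suppose each spin lies in between 1 and $D$ edges. Let $Q\ge\max(n,2)$, and suppose $|r_{ij}|\le1-1/Q$.

In time $Q^{O(1)}$ one can build an admissible graph $G$ with disjoint bundles of $t=O(\log Q)$ ports, one for each unpinned spin. Let $b_i$ be $\bar b$ on the $i$-th bundle, and let $Y_i$ be $+1$ if $b_i>0$ and $-1$ otherwise. Then:

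1. $\pi_G(Y=y)=(1\pm1/Q)\,\mu(y)$ for every $y$.
2. $\tau_{\rm rel}(G)\le Q^{O(1)}\tau_{\rm rel}(\mu)$.
3. $|\mathbb E_{\pi_G}b_i-c_i\,\mathbb E_\mu y_i|\le1/Q$ for some $c_i\in[c_0/2,1]$.

The proof is in §A.4.

## 3 The Simulation Theorem

**A prelude.** At bounded degree, a check on a constant number of vertices fails with constant probability, and small errors in many gadgets add up to a large error in the log-weight. The usual remedy is to use phase gadgets of polynomial size, but these take exponential time to change phase. Our wires have polynomial length and only logarithmic width, so they change phase in polynomial time.

We can then afford only inverse-polynomial penalties, while $2^H$ may vary exponentially. One faulty gate could gain more weight than it costs. We therefore evaluate $H$ on many copies of the input, and let each evaluation contribute a factor of at most 2.

**Theorem 3.1 (Simulation).** There are constants $C,c>0$ with the following property. Let a circuit of size $s\ge n$ compute the binary expansion of $H:\{0,1\}^n\to[0,s]$. Let $\mu_H\propto2^H$ and $0<\eta<1/2$.

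In deterministic time $(s/\eta)^C$ one can build an admissible graph $G$ and observables $b_1,\dots,b_n$, each an average of $O(\log(s/\eta))$ differences of two elementary observables. With $X_i=\mathbf 1[b_i>0]$, they satisfy:

1. $\pi_G(X=x)\ge(1-\eta)\,\mu_H(x)$ for every $x$.
2. $(s/\eta)^{-C}\,\tau_{\rm rel}(\mu_H)\le\tau_{\rm rel}(G)\le(s/\eta)^{C}\,\tau_{\rm rel}(\mu_H)$.
3. $|\mathbb E_{\pi_G}b_i-c_i\,\mathbb E_{\mu_H}(2x_i-1)|\le\eta$ for some $c_i\in[c,1]$.

The proof is in §A.5.

### 3.1 Discussion and comparison with prior work

**Sharpness.** For the hard-core model, the condition $\lambda>\lambda_c$ cannot be weakened. For $\lambda\le\lambda_c$ every admissible graph has polynomial relaxation time [CLV21, CCYZ25], whereas $\tau_{\rm rel}(\mu_H)$ can be exponential.

**Borrowed ingredients.** The hard-core cells use the gadget of [Sly10, SS14] and the two-copy balancing of [CGG+16]. Bundles go back to von Neumann [vN56], and tuning a coupling by the length of a path is the stretching of [JVW90]. The coupled copies resemble the Suzuki–Trotter representation [Suz76]. The clock in §A.5 follows Bennett and Kitaev [Ben82, KSV02]. To our knowledge, Lemma 2.3 and the resulting two-sided simulation are new.

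## 4 Application to mean estimation with loose bounds

An algorithm now receives an admissible $N$-vertex graph $G$ and an observable $f$, and may do any computation on them.

**Theorem 4.1 (The price of a loose bound).** Assume Hypothesis 1.1. There are constants $C,\varepsilon_0>0$ such that, for all rationals $\alpha>1$, $\beta\ge0$ and $\xi>0$, no randomized algorithm has both of the following properties.

1. Whenever $\tau_{\rm rel}(G)\le\mathcal T=N^{1+\alpha}$, it returns $\mathbb E_{\pi_G}f$ within $\varepsilon=\varepsilon_0N^{-\beta}$ with probability at least $0.9$.
2. Whenever $\tau_{\rm rel}(G)\le N\ln^CN$, its expected running time is $O(N^{\alpha+\beta-\xi})$.

For $\beta=0$ this holds with $f$ restricted to elementary observables. For $\beta>0$, $f$ is given by a Boolean circuit of size at most $\ln^CN$, and the statement holds even if property 2 is required only when $\mathrm{Var}_{\pi_G}f=0$.

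On the inputs in property 2 (with zero variance if $\beta>0$), the cost (1) plus the warm start is $\tilde O(N^{\alpha+\beta+2})$. The two exponents differ by at most 2, however large $\alpha$ and $\beta$ are.

Taking $\alpha$ large excludes a cost of $(N\tau_{\rm rel})^{O(1)}\,\mathcal T^{1-\xi}$ at constant accuracy. Taking $\beta$ large excludes replacing the first term of (1) by $(N\tau_{\rm rel})^{O(1)}\,\mathcal T/\varepsilon^{1-\xi}$. We make no claim about the second term of (1).

**Corollary 4.2 (Derandomization).** Consider the following task: given an admissible $G$, an elementary observable $f$, and a bound $\mathcal T\ge\tau_{\rm rel}(G)$ written in unary, output $\mathbb E_{\pi_G}f$ within $\varepsilon_0$. Unconditionally, this task has a deterministic polynomial-time algorithm if and only if promise-P equals promise-BPP.

Both results are proved in §A.6.

## A. A Compendium of Proofs

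### A.1 Comparison tools

Two states are *adjacent* if they differ in one coordinate. Summing over adjacent pairs, define
$$\mathcal E(f)=\sum_{\{\omega,\omega'\}}\min(\mu(\omega),\mu(\omega'))\,(f(\omega)-f(\omega'))^2,\qquad K(\mu)=\sup_f\frac{\mathrm{Var}_\mu f}{\mathcal E(f)}.$$

For a set $B$ of coordinates, let $V_B(f)$ be the expected conditional variance of $f$ given the coordinates outside $B$. Then
$$p\,\mathcal E(f)\le\sum_iV_{\{i\}}(f)\le\mathcal E(f),\tag{2}$$
where $p$ is the smallest positive conditional probability of one coordinate given the rest. On the cube, (2) also holds with $p=1/2$.

With $N$ coordinates, (2) gives $NK\le\tau_{\rm rel}\le NK/p$. Since $p$ is bounded below for $\pi_G$, we may work with $K$ throughout. On $n$ bits $K\ge1/(2n)$, so additive terms can be absorbed into polynomial factors.

We use two standard facts. If the ratio $\mu/\mu'$ varies by at most a factor $A$, then $K(\mu)\le AK(\mu')$ [HS87]. If every conditional law on $B$ has $K\le K'$, then $V_B(f)\le K'\mathcal E(f)$.

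**Lemma A.1 (Extension).** Suppose that given $Y=(Y_i)$, the variables $Z_j$ are independent. Let $B_i$ consist of $Y_i$ and all $Z_j$ whose conditional law may depend on $Y_i$. With $p$ as in (2) for the law of $Y$,
$$\mathrm{Var}f\le\sum_jV_{\{Z_j\}}(f)+\frac{K(Y)}p\sum_iV_{B_i}(f).$$

*Proof.* Let $\bar f=\mathbb E[f\mid Y]$. By the Efron–Stein inequality, the first sum bounds $\mathbb E\,\mathrm{Var}(f\mid Y)$.

Let $f_i$ be the conditional mean of $f$ given the variables outside $B_i$. Then $\mathbb E[f_i\mid Y]$ does not depend on $Y_i$, so
$$V_{\{i\}}(\bar f)\le\mathbb E(\bar f-\mathbb E[f_i\mid Y])^2\le\mathbb E(f-f_i)^2=V_{B_i}(f).$$
Now bound $\mathrm{Var}\bar f$ using (2). ∎

**Lemma A.2 (Repair).** Suppose each state $\omega$ outside a set $S$ is sent to a random adjacent state by a kernel $P$. Suppose also that
$$\sum_{\omega\notin S}\rho(\omega)P(\omega,\omega')\le\epsilon\rho(\omega')$$
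for all $\omega'$, where $\epsilon\le1/4$. Then $\rho(S^c)\le\epsilon$ and $K(\rho)\le2K(\rho_S)+8$, where $\rho_S=\rho(\cdot\mid S)$.

*Proof.* Summing over $\omega'$ gives the first claim. For the second, let $f$ have mean zero under $\rho_S$. Use $f(\omega)^2\le2(f(\omega)-f(\omega'))^2+2f(\omega')^2$ and $\rho(\omega)P(\omega,\omega')\le\min(\rho(\omega),\rho(\omega'))$ to get
$$\mathbb E_\rho f^2\le K(\rho_S)\mathcal E(f)+4\mathcal E(f)+2\epsilon\,\mathbb E_\rho f^2.$$
Rearranging finishes the proof. ∎

**Lemma A.3 (Confinement).** Let $W:\{0,1\}^m\to\mathbb R$ change by at most $\ell$ when one bit flips. Let $S$ be a nonempty subset of the cube, $q=(m+1)2^\ell$, $\epsilon\le q^{-12}$, and $\rho\propto2^W\epsilon^{\mathrm{dist}(\cdot,S)}$. Then $\rho(S^c)\le q\epsilon$ and $K(\rho)\le2K(\rho_S)+8$.

If any two points of $S$ are joined inside $S$ by a path at most twice as long as their Hamming distance, then also $K(\rho_S)\le2K(\rho)$.

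*Proof.* The first two claims follow from Lemma A.2, with $P$ taking one step toward $S$.

For the last, extend a function $h$ on $S$ to a function $f$ on the cube by its value at a nearest point of $S$. Then $\mathrm{Var}_\rho f\ge\rho(S)\mathrm{Var}_{\rho_S}h$.

Consider an adjacent pair whose farther member $\omega$ is at distance $d\ge1$ from $S$. The two nearest points are within distance $3d$ of each other, so a path in $S$ of length at most $6d$ joins them. Each point $z$ on this path is within $7d$ of $\omega$, so $\rho(\omega)\le\epsilon^d2^{7d\ell}\rho(z)$. A given edge of $S$ serves at most $(m+1)^{8d}$ such pairs. By Cauchy–Schwarz,
$$\mathcal E_\rho(f)\le\Big(1+\sum_{d\ge1}6d\,q^{8d}\epsilon^d\Big)\rho(S)\,\mathcal E_{\rho_S}(h)\le2\rho(S)\,\mathcal E_{\rho_S}(h).\qquad∎$$

The next lemma is the cutwidth argument of [BKMP05].

**Lemma A.4 (Narrow systems).** Let $\mu$ be a product of positive factors on $m$ ordered coordinates, where each factor varies by at most a factor $A$. Suppose each initial segment of coordinates splits at most $w$ factors, and each coordinate lies in at most $w$ factors. Then $K(\mu)\le mA^{3w}$.

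*Proof.* Join $\omega$ to $\omega'$ by overwriting coordinates in order. Before step $l$ the state is $z=(\omega'_{<l},\omega_{\ge l})$. Together with $\bar z=(\omega_{<l},\omega'_{\ge l})$ it determines the pair, and $\mu(\omega)\mu(\omega')\le A^{2w}\mu(z)\mu(\bar z)$. Adjacent states have probabilities within a factor $A^w$. Apply Cauchy–Schwarz along each path and sum over $\bar z$. ∎

### A.2 Cells: proof of Lemma 2.1

**Hard-core model.** Take two copies $J,J'$ of the gadget in Theorem B.1, with enough terminals. No terminal is used twice below.

A port consists of $2p$ new vertices. Its first half is matched to $p$ terminals in the set $T^+$ of $J$, and its second half to their twins in $J'$. The involution $\iota$ swaps the halves. In addition, join $p'$ terminals of $T^+$ and $p'$ of $T^-$ to their twins by edges. Swapping $J$ and $J'$ is an automorphism, which gives the exact invariance.

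Let $v_y=(1,\sqrt\lambda\,(1-q^y))$. By Theorem B.1, the tensor is, after rescaling, within a factor 4 of
$$\sum_{y,y'\in\{+,-\}}w_{yy'}\,\big(v_y^{\otimes p}\otimes v_{y'}^{\otimes p}\big)^{\otimes d},$$
where
$$w_{+-}=w_{-+}=(1-q^+q^-)^{2p'},\qquad w_{++}=w_{--}=\big((1-(q^+)^2)(1-(q^-)^2)\big)^{p'}.$$

Since $q^+\ne q^-$, the ratio $w_{++}/w_{+-}$ tends to 0 as $p'$ grows. All entries are positive, so for large $p'$ the terms with $y=y'$ at most double each entry. This gives a balanced cell with $a_+\propto v_+^{\otimes p}\otimes v_-^{\otimes p}$.

For a biased cell, also attach a leaf to each of $p''$ terminals in the set $T^+$ of $J'$. This multiplies $w_{yy'}$ by $(1+\lambda(1-q^{y'}))^{p''}$, which favors $y'=-$. Choose $p''$ large, and then $p'$ large.

Let $b$ be the occupied fraction of the second half of the port minus that of the first half. Under the product law $a_+^2$, its mean is a positive constant independent of $p$, which we call $2c_0$. Chebyshev's inequality gives property 1 for large $p$. Gluing keeps all degrees at most $\Delta$.

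**Colorings.** We first claim that any positive function $\psi$ of the colors of $m$ terminals, invariant under permutations of the colors, is realized by a gadget within a factor depending only on $k$ and $m$.

For now, allow any factor $e^{J\mathbf 1[\sigma(u)=\sigma(v)]}$ with $J\in[-\infty,\infty)$ between vertices, which we call *hubs*. The terminals are hubs. Add $k$ palette hubs forced to have distinct colors, and name the colors after them. Couplings to the palette give arbitrary one-hub factors, including color lists.

Scale $\psi$ to exceed 1. For each pattern $\gamma\in[k]^m$, add a switch hub $z$ with list $\{1,2\}$. For each terminal $u_i$ and each color $j\ne\gamma_i$, pick a color $e\notin\{1,2,j\}$. Add hubs $w,w'$ with lists $\{1,e\}$ and $\{e,j\}$, and require consecutive hubs of the path $z,w,w',u_i$ to have different colors.

If $z$ has color 1, the terminals must show $\gamma$, and the extension is unique. If $z$ has color 2, the number of extensions is a product of positive functions of single terminals. We cancel these by one-hub factors.

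Weighting color 1 of $z$ suitably, the switch contributes $1+(\psi(\gamma)-1)\mathbf 1[\text{the terminals show }\gamma]$. The product over $\gamma$ is $\psi$. By invariance, summing over palettes gives $k!\,\psi$.

By continuity we may replace $-\infty$ by a large negative number. Between two hubs, a path of length 2 contributes $k-1$ if their colors agree and $k-2$ otherwise. A path of length 3 contributes $(k-1)(k-2)$ and $(k-1)(k-2)+1$ respectively. Parallel paths therefore match each $J$ within an additive 1. The number of couplings depends only on $k$ and $m$, which proves the claim. In the resulting graph no two hubs are adjacent, and all other vertices have degree 2.

A port consists of three hubs $v_0,v_+,v_-$, and $\iota$ swaps the last two. Put $c_0=1$ and
$$b=\mathbf 1[\sigma(v_0)\ne\sigma(v_-)]-\mathbf 1[\sigma(v_0)\ne\sigma(v_+)].$$
Let $a_+$ be proportional to 1 on $\{b=1\}$ and to a small enough positive constant elsewhere. The claim gives the biased cell directly. For the balanced cell, realize the entrywise square root of $a_+^{\otimes d}+a_-^{\otimes d}$, and attach a second copy of this gadget to the same ports through $\iota$. ∎

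**Local connectivity.** In an admissible graph, two configurations that agree outside a set $B$ are joined by single-vertex moves inside $B$. For independent sets this is immediate.

For colorings, give the vertices their target colors one at a time, treating those of degree at least 3 first. Suppose a neighbor of the current vertex holds its target color. That neighbor is not at its own target, so it lies in $B$, is untreated, and has degree at most 2. Since $k\ge4$, we can first move it to another color.

### A.3 Wires: proof of Lemma 2.3

Write $X\lesssim Y$ if $X\le e^{Ct}Y$ entrywise, for a constant $C$ **independent of $\zeta$ and $t$**. Write $X\asymp Y$ if this holds in both directions. Constants in $O(\cdot)$ may depend on $\zeta$.

Put $\delta=\zeta^{c_0t/8}$. Once $\zeta$ is small, each of the finitely many quantities below that is $\lesssim\delta^{1/6}$ is at most $e^{-t}$.

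**Layers.** Let $o=\langle a_+,a_-\rangle$. Property 1 of Lemma 2.1 gives $o\le2\zeta$. For $x\in\{+,-\}^t$ let $a_x=\bigotimes_la_{x_l}$, and write $\mathbf a_\pm=a_\pm^{\otimes t}$. Let $\mathrm{cut}(x)$ be the number of expander edges whose ends differ. It is at least the number of minority entries of $x$.

A balanced layer has tensor
$$F\asymp\sum_xo^{\mathrm{cut}(x)}a_x^{\otimes d}.\tag{3}$$
In a biased layer, each minus entry of $x$ contributes a further factor at most $\zeta$.

Call a tuple of bundle states *coherent* if it lies in $(\Omega^y)^d$ for some $y$, where $y=+$ for a biased layer. For nonnegative vectors $v_j$ we claim
$$\sum_\omega F(\omega)\prod_jv_j(\omega_j)\lesssim\prod_j\|v_j\|,\qquad\sum_{\omega\text{ not coherent}}F(\omega)\prod_jv_j(\omega_j)\lesssim\delta\prod_j\|v_j\|.\tag{4}$$

The first bound is Cauchy–Schwarz in (3). For the second, let $y$ be the majority sign of $x$. If $x$ has at least $c_0t/8$ minority entries, or if the layer is biased and $y=-$, then the coefficient of $x$ is $\lesssim\delta$.

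Otherwise, a state outside $\Omega^y$ has $yb<c_0$ on at least $c_0t/4$ ports, hence on at least $c_0t/8$ majority ports. Under the product law $a_x^2$, this has probability at most $2^t\delta^2$. Cauchy–Schwarz now gives (4).

**The third eigenvalue.** Let $F$ be the matrix of a balanced two-bundle layer, so that
$$F\asymp A:=\sum_xo^{\mathrm{cut}(x)}a_xa_x^\top.$$
Gluing this layer to its mirror image gives $T=FF^\top\asymp A^2$. The matrix $T$ is positive semidefinite, has positive entries, and commutes with $\iota$. Let $\Lambda_1>\Lambda_2\ge\Lambda_3\ge\dots$ be its eigenvalues, and let $\phi=\phi\circ\iota$ be its positive unit eigenvector.

*Claim.* If $M\asymp A^2$ is symmetric, then its top eigenvalue $\Lambda$ satisfies $\Lambda\asymp1$, and its positive unit eigenvector $v$ satisfies $\langle v,\mathbf a_y\rangle\gtrsim1$ for some $y$.

The first assertion follows from $1\le\|A\|\le2^t$. It gives $\|Av\|\gtrsim1$, so $o^{\mathrm{cut}(x)}\langle a_x,v\rangle\gtrsim1$ for some $x$. Both factors are at most 1, so both are $\gtrsim1$.

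Let $y$ be the majority sign of $x$. Then $\langle\mathbf a_y,a_x\rangle\ge o^{\mathrm{cut}(x)}\gtrsim1$. Since $A\mathbf a_y\ge\mathbf a_y$ entrywise,
$$\Lambda\langle\mathbf a_y,v\rangle\gtrsim\langle\mathbf a_y,A^2v\rangle\ge\langle\mathbf a_y,Av\rangle\ge\langle\mathbf a_y,a_x\rangle\,o^{\mathrm{cut}(x)}\langle a_x,v\rangle\gtrsim1.$$
This proves the claim.

Taking $M=T$ and using symmetry gives $\Lambda_1\asymp1$ and $\langle\phi,\mathbf a_\pm\rangle\gtrsim1$.

Next take $M=T-\epsilon(\mathbf a_+\mathbf a_+^\top+\mathbf a_-\mathbf a_-^\top)$. The matrix in parentheses is entrywise at most $A^2$, so we can choose $\epsilon\gtrsim1$ with $M\asymp A^2$. The perturbation has rank two, so $\Lambda_3\le\Lambda$. Also $\Lambda_1\ge\langle v,Tv\rangle\ge\Lambda+\epsilon\langle v,\mathbf a_y\rangle^2$. Therefore
$$\kappa:=1-\Lambda_3/\Lambda_1\gtrsim1.$$

**The second eigenvalue.** The kernel
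$$P(\omega,\omega')=\frac{T(\omega,\omega')\phi(\omega')}{\Lambda_1\phi(\omega)}$$
is reversible with stationary law $\phi^2$. In one stationary step, either end and the middle bundle $\omega''$ have joint law $\Lambda_1^{-1/2}\phi(\omega)F(\omega,\omega'')\phi'(\omega'')$, where $\phi'=F^\top\phi/\sqrt{\Lambda_1}$ is a unit vector.

Let $\chi=\mathbf 1_{\Omega^+}-\mathbf 1_{\Omega^-}$, which is odd under $\iota$. By (4), $\langle\chi,P\chi\rangle_{\phi^2}\ge1-\delta_1$ for some $\delta_1\lesssim\delta$.

Let $\theta=\Lambda_2/\Lambda_1$. Let $g$ be a corresponding eigenfunction of $P$, of unit norm in $L^2(\phi^2)$, with $z=\langle\chi,g\rangle_{\phi^2}\ge0$. Since $\chi$ has mean zero and norm at most 1,
$$1-\delta_1\le\theta z^2+(1-\kappa)(1-z^2).$$
It follows that
$$1-\theta\le\delta_1,\qquad\|g-\chi\|^2_{L^2(\phi^2)}\le2(1-z^2)\le2\delta_1/\kappa\lesssim\delta.\tag{5}$$
For small $\zeta$ we have $\delta_1<\kappa$. Then $\Lambda_2$ is simple and $z>0$, so $g$ is odd under $\iota$.

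**Part (a).** Define
$$\Gamma^y=\{\omega\in\Omega^y:|g(\omega)-y|\le\delta^{1/3}\}.$$
By (5) and Markov's inequality, the restriction of $\phi$ to $\{|g-\chi|>\delta^{1/3}\}$ has norm $\lesssim\delta^{1/6}$. The normalizing constant of $\nu$ is $\gtrsim\langle\phi,\mathbf a_+\rangle^d\gtrsim1$. The two bounds in (4) show that the exceptional mass is $\lesssim\delta^{1/6}$.

**Part (b).** The entries of $T$ are within a factor $e^{O(t)}$ of each other. Hence all entries of $\phi$ and $P$ are at least $e^{-O(t)}$, and so $1-\theta\ge e^{-O(t)}$.

The wire $T^m$ has kernel
$$u_m(\omega,\omega')=\frac{T^m(\omega,\omega')}{\Lambda_1^m\phi(\omega)\phi(\omega')}=1+\theta^mg(\omega)g(\omega')\pm\frac{(1-\kappa)^m}{\min\phi^2}.$$
The error is at most $\delta$ for all $m\ge m_0$, where $m_0=O(t)/\kappa$. For large $t$ we have $m_0\lesssim1$, so $1-\theta^{m_0}\lesssim\delta$.

Since $u_{m_0}(\omega,\iota\omega)\ge0$ and $g$ is odd, $\theta^{m_0}g(\omega)^2\le1+\delta$. Thus $\max g^2-1\lesssim\delta$.

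Consecutive powers of $\theta$ differ by at most $\delta_1$. So some $m$ with $m_0\le m\le e^{O(t)}$ satisfies $|\theta^m-|r||\lesssim\delta$. We find it in time $e^{O(t)}$ by approximating the eigenvalues of the explicit matrix $T$. If $r<0$, relabel one end of the wire by $\iota$, which negates $g$ there. Both bounds in (b) now hold with error $\lesssim\delta^{1/3}$. ∎

### A.4 Ising models: proof of Proposition 2.4

Let $t$ be odd and about $C\ln Q$, for a large constant $C$. Represent spin $i$ by a layer with one bundle for each incident edge. We call this layer a *junction*; it is biased if $i$ is pinned and balanced otherwise. Represent each edge by the wire of Lemma 2.3(b). Read $b_i$ from the first bundle of junction $i$, and set $Y_i=+1$ at pinned spins.

Let $\omega_i$ be the tuple of bundle states at junction $i$. These tuples have joint law
$$\rho(\omega)\propto\prod_i\nu_i(\omega_i)\prod_{ij}u_{ij},\qquad\frac1{2Q}\le u_{ij}\le2.$$

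Call $\omega_i$ *good with sign $y$* if all its bundles lie in $\Gamma^y$, where $y=+$ is required at pinned spins. By Lemma 2.3(a) and symmetry, this event has $\nu_i$-probability at least $1/3$, and that probability is the same for every allowed $y$. Let $S$ be the event that all junctions are good.

**The stationary law.** Define $\rho_0$ by drawing $y\sim\mu$, and then drawing each $\omega_i$ independently from $\nu_i$ conditioned to be good with sign $y_i$. On $S$ we have $u_{ij}=(1+r_{ij}y_iy_j)(1\pm Qe^{-t})$. Hence $\rho_S=(1\pm O(nQe^{-t}))\rho_0$ pointwise.

For a state outside $S$, resample its first bad junction $i$ from $\nu_i$ conditioned to be good with sign $Y_i$. This kernel satisfies Lemma A.2 with $\epsilon=3n(4Q)^De^{-t}$. It preserves $Y$, so $\rho(S^c\mid Y=y)\le\epsilon$ for every $y$. This proves assertion 1.

By symmetry, $\mathbb E_{\rho_0}[b_i\mid y]=c_iy_i$ with $c_i\in[c_0/2,1]$. This proves assertion 3.

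**The relaxation time.** We apply Lemma A.1 three times.

First, apply it to $y$ and the $\omega_i$ under $\rho_0$. Each block changes only one $\omega_i$, so $K(\rho_0)\le n+2nK(\mu)$. Lemma A.2 then gives $K(\rho)\le Q^{O(1)}K(\mu)$.

Second, consider the joint law of all port states, with one coordinate per port. It is a product of positive factors, one per cell, each varying by a bounded factor. Given $\omega$, the inner ports of different junctions and wires are independent. For the law of $\omega$ we have $p\ge e^{-O(t)}$.

Each block lies within one junction and its at most $D$ wires. Order its ports with the junction first, and then the wires one by one, layer by layer. Every initial segment splits $O(t)$ cells. By Lemma A.4, every conditional law on a block has $K\le e^{O(t)}=Q^{O(1)}$.

Third, given all ports, the interiors of the cells are independent. The blocks now have $O(1)$ vertices, and local connectivity (§A.2) gives $K=O(1)$ on each.

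There are $Q^{O(1)}$ blocks at every stage, so assertion 2 follows. ∎

### A.5 Circuits: proof of Theorem 3.1

Here *polynomial* means $(s/\eta)^{O(1)}$. Each step has its own parameter $\epsilon$, an inverse-polynomial power of two, chosen small enough for that step. In particular, we make every error below smaller than $\eta/20$.

**Step 1: making the log-weight Lipschitz.** Let $R$ be the power of two in $(s,2s]$. Consider arrays with rows $x^1,\dots,x^R\in\{0,1\}^n$. Let $S$ be the set of arrays in which every column is constant, except possibly one column of the form $1^r0^{R-r}$.

As a graph, $S$ is the $n$-cube with each edge subdivided into $R$ edges. Its internal distance equals Hamming distance, except between interior points of distinct parallel edges. There the Hamming distance is at least $R$ and the detour is at most $R$. So $S$ meets the path condition of Lemma A.3.

Let $\ell=\lceil\log_2(20nR/\eta)\rceil$, and define
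$$W=\frac1R\sum_jH(x^j)-\ell\cdot\mathbf 1[\text{the rows are not all equal}],\qquad\mu_1\propto2^W\epsilon^{\mathrm{dist}(\cdot,S)}.$$

The interior points of $S$ carry at most $nR2^{-\ell}$ times the total weight of the corners. With Lemma A.3, this shows that $\mu_1$ gives the array $(x,\dots,x)$ mass at least $(1-\eta/10)\mu_H(x)$.

We claim that $K(\mu_1)$ and $K(\mu_H)$ agree up to polynomial factors. By Lemma A.3 we may restrict to $S$. At the cost of a factor $2^\ell$ we may drop the second term of $W$. The log-weight is then linear along each subdivided edge. We work with unnormalized weights.

- Extend a function on the cube to each subdivided edge by its value at the heavier end. This preserves $\mathcal E$ and does not decrease the variance. So $K(\mu_H)$ is at most the constant of $S$.
- Conversely, join each point of $S$ to the heavier end of its edge, along which the weights are nondecreasing. Each corner serves at most $nR$ points. Also replace each cube edge by its $R$ pieces. Cauchy–Schwarz bounds the constant of $S$ by $2R^2(nK(\mu_H)+1)$.

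The distance to $S$ can be computed column by column. Thus $\mu_1\propto2^{H_1}$ on $n_1=nR$ bits, where $H_1$ has a polynomial-size circuit and changes by at most $\ell_1=O(\log(s/\eta))$ per flip. After a shift, $H_1$ takes values in $[0,R_1)$ for a polynomial power of two $R_1$.

Each remaining step adds variables. It preserves the law of the old variables pointwise within $1\pm\eta/20$, and it increases $K$ by at most a polynomial factor.

**Step 2: spreading the weight over copies.** Take new rows $z^1,\dots,z^{R_1}\in\{0,1\}^{n_1}$. A *wall* is a pair $(j,i)$ with $z^j_i\ne z^{j+1}_i$. Define
$$\mu_2\propto\epsilon^{\#\text{walls}}\prod_j2^{H_1(z^j)/R_1}.$$

First use $z^1$ and the wall indicators as coordinates. Changing one of them flips a suffix of one column, and so changes $\sum_jH_1(z^j)/R_1$ by at most $\ell_1$. The marginal weight of $z^1$ therefore lies between $2^{H_1(z^1)}$ and $2^{H_1(z^1)}(1+\epsilon2^{\ell_1})^{n_1R_1}$. Lemma A.3, applied to the set of arrays without walls, gives $K\le2K(\mu_1)+8$ in these coordinates.

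To return to the bits of the array, perform each suffix flip one bit at a time, in order. Along such a path the weight stays within a factor $2^{\ell_1}\epsilon^{-2}$ of its initial value. The path has at most $R_1$ moves, and each move lies on at most $2R_1$ paths. So $K(\mu_2)/K(\mu_1)$ is at most polynomial.

**Step 3: evaluating each factor locally.** Take a circuit for $H_1/R_1$ with $m$ gates in topological order, with fan-in and fan-out at most 2. For each row $z$, give gate $g$ a clock bit $c_g$ and a value bit $v_g$, and put $c_0=1$ in this step only.

Gate $g$ is *valid* in two cases:

- $c_g=v_g=0$;
- $c_g=c_{g-1}=1$ and $v_g$ is the gate applied to the current values of its inputs.

Replace the factor $2^{H_1(z)/R_1}$ by the following local factors: $\epsilon$ for each invalid gate, $\epsilon$ if $c_m=0$, and $2^{2^{-l}v_g}$ for the gate $g$ holding the $l$-th binary digit of the output.

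At most $(4m)^d(m+1)^{d+1}$ states have exactly $d$ invalid gates. Indeed, once the invalid gates and their bits are chosen, each run of valid gates is determined by where its clock turns off. The complete correct computation has weight $2^{H_1(z)/R_1}$, and all other states together have weight $O(m^3\epsilon)$. So the marginal law of the rows is preserved.

Given the rows, their gate bits are independent across rows. We apply Lemma A.1, whose blocks consist of the gate bits of one row and at most one bit of that row.

Within a block, route every state to zero by clearing gates $m,m-1,\dots,1$, and then the row bit. Cleared gates are valid, and clearing does not affect the validity of earlier gates. Apply the count above to the cleared gates. It shows that the states routed through any given state have total weight at most $m\epsilon^{-O(1)}$ times the weight of that state. Cauchy–Schwarz along these paths gives a polynomial bound on $K$ for the block.

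**Step 4: passing to pairwise factors.** Every factor $\psi$ now involves at most five bits and varies by a polynomial factor. Every bit lies in $O(1)$ factors.

Scale $\psi$ to have minimum 2. For each pattern $\gamma$ of its argument $w$, add a bit $e_\gamma$. Replace $\psi$ by
$$\prod_\gamma(\psi(\gamma)-1)^{e_\gamma}\prod_i\epsilon^{\,e_\gamma\mathbf 1[w_i\ne\gamma_i]}.$$
Summing out the new bits gives $\psi(w)(1+O(\epsilon\max\psi))$. Lemma A.1 applies with blocks of $O(1)$ bits, whose conditional probabilities are at least inverse-polynomial.

In $\pm1$ variables, this is an Ising model with couplings and fields of size $O(\log(s/\eta))$. Represent each field by an edge to its own pinned spin. The degree is at most an absolute constant, which we take as $D$.

**Conclusion.** Apply Proposition 2.4 with a large enough polynomial $Q$. Let $b_1,\dots,b_n$ be the probes of the bits of $x^1$ inside $z^1$. Assertions 1 and 3, and the upper bound in assertion 2, follow by combining the steps.

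For the lower bound, let $Z$ be the read-out of all $n_1$ bits of $z^1$. Its law is pointwise within a factor 2 of $\mu_1$. One move in $G$ changes at most one bit of $Z$, and each configuration has $O(N)$ neighbors, where $N$ is the number of vertices. Hence
$$\mathcal E_{\pi_G}(h\circ Z)\le O(N)\,\mathcal E_{\mu_1}(h),\qquad\mathrm{Var}_{\pi_G}(h\circ Z)\ge\tfrac12\mathrm{Var}_{\mu_1}h.$$
So $K(\mu_1)\le O(N)K(\pi_G)$, and Step 1 completes the proof. ∎

### A.6 Proofs for Section 4

Take $c$ from Theorem 3.1, and put $\varepsilon_0=\eta=c/100$.

**Proof of Theorem 4.1.** Suppose such an algorithm exists. Let $\varphi$ be a circuit with $n$ inputs and $n^2$ gates. Add a bit $x_0$, and set
$$H(x_0,x)=h\,x_0\,\varphi(x),\qquad h=\Big\lceil\frac{\alpha n}{\alpha+\beta}\Big\rceil+10.$$

The weights $2^H$ lie in $[1,2^h]$, so $\tau_{\rm rel}(\mu_H)=O(n2^h)$. If $\varphi$ is unsatisfiable, then $\mu_H$ is uniform. Theorem 3.1 gives a graph whose relaxation time is always at most $n^{C_1}2^h$, and is at most $n^{C_1}$ if $\varphi$ is unsatisfiable. The constant $C_1$ depends only on the model.

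Add isolated vertices until there are $N=\lceil n^{C_1+1}2^{n/(\alpha+\beta)}\rceil$ vertices, and call the result $G$. By tensorization of variance, this multiplies the relaxation time by at most $N$. For large $n$ we therefore always have $\tau_{\rm rel}(G)\le N^{1+\alpha}$. If $\varphi$ is unsatisfiable, then $\tau_{\rm rel}(G)\le N\ln^CN$ with $C=C_1+3$.

*Case $\beta=0$.* The mean of $2x_0-1$ under $\mu_H$ is 0 if $\varphi$ is unsatisfiable, and at least $0.99$ otherwise. So $\mathbb Eb_0\le\varepsilon_0$ in the first case and $\mathbb Eb_0\ge98\varepsilon_0$ in the second.

Run the algorithm $O(\log n)$ times on each of the $O(\log n)$ elementary observables in $b_0$, and take medians. With probability at least $0.9$ this gives $\mathbb Eb_0$ within $2\varepsilon_0$, which decides satisfiability.

*Case $\beta>0$.* Let $f=X_0\,\varphi(X_1,\dots,X_n)$, a circuit of size $O(n^2)$. If $\varphi$ is unsatisfiable, then $f\equiv0$. Otherwise
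$$\mathbb Ef\ge(1-\eta)\frac{2^h}{2^{n+1}+2^h}\ge\tfrac14N^{-\beta}.$$
One run decides satisfiability with probability at least $0.9$.

In both cases, stop and answer "satisfiable" if the total time exceeds 100 times the bound promised for unsatisfiable $\varphi$. By Markov's inequality, this adds at most $0.01$ to the error probability. The procedure takes time $n^{O(1)}N^{\max(1,\alpha+\beta-\xi)}$, which is $O(2^{(1-\xi')n})$ for some $\xi'>0$. This contradicts Hypothesis 1.1. ∎

**Proof of Corollary 4.2.** Running the chain shows that distinguishing $\mathbb Ef\le\theta$ from $\mathbb Ef\ge\theta+\varepsilon_0/2$ is in promise-BPP. If that class equals promise-P, a constant number of such queries solves the task deterministically.

Conversely, it is promise-BPP-hard to decide whether a circuit $\varphi$ accepts a fraction $p\le\varepsilon_0$ or $p\ge1/2$ of its inputs. Apply Theorem 3.1 to $H=x_0\varphi(x)$. The resulting graph has a known polynomial bound on its relaxation time, and $\mathbb E_{\mu_H}(2x_0-1)=p/(2+p)$. So $\mathbb Eb_0\le2\varepsilon_0$ in the first case and $\mathbb Eb_0\ge19\varepsilon_0$ in the second. A deterministic algorithm for the task distinguishes the two. ∎

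## B. Results used from the literature

**Theorem B.1** ([SS14, Proposition 4.2]; see also [CGG+16, §3]). Let $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There are $0<q^-<q^+<1$ with the following property.

For every $m$ there is a graph of maximum degree at most $\Delta$ with disjoint sets $T^+,T^-$ of $m$ terminals each, all of degree at most $\Delta-1$. The hard-core law of the terminals is pointwise within a factor 2 of $\frac12(Q^++Q^-)$. Under $Q^y$ the terminals are independent, those in $T^y$ are occupied with probability $q^+$, and the others with probability $q^-$.

**Expanders** ([Din07, Lemma 2.1]). There are constants $d_0$ and $h_0>0$ such that, for every $t$, one can construct in polynomial time a $d_0$-regular multigraph on $t$ vertices with edge expansion at least $h_0$. Deleting loops and repeating each edge $\lceil1/h_0\rceil$ times gives the graph in Definition 2.2.
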